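# Feature selection by fusion regularized clustering: Sharp limits on balanced binary data and the role of the weight graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** Group sparsity-based fusion regularized clustering combines a Euclidean fusion penalty with $l_{2,p}$ and $l_q$ penalties that are meant to discard noise features. We ask how few features it can select when the features cannot be told apart one at a time, and how much non-convexity changes the answer. Consider any $\pm1$ data matrix with $d$ centered columns, uniform fusion weights, and equal feature weights. For all $p,q\in[0,1]$ and all positive tuning parameters, a global minimizer selects either no feature or at least $d/\theta_*\approx0.5437\,d$ of them, where $\theta_*$ is the real root of $\theta^3=\theta^2+\theta+1$. The constant is sharp for all $p,q\in[0,1)$ when the $l_{2,p}$ term is present. For the convex model the sharp fraction is $2/3$, and this stronger bound also holds for limits of the ADMM with penalty parameter at most $1/2$. For standardized real data and general graphs we prove a bound in terms of the sparsest cut; it requires equally distributed columns if the $l_q$ term is present. Finally, take two equal clusters among $n$ observations, $s$ centered binary informative features, and $m\gg s^2\log n$ random sign features. With equal feature weights and Gaussian $k$-nearest-neighbor fusion weights, $k$ fixed, we show that with high probability no tuning recovers both the features and the clusters.

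**Keywords:** fusion regularized clustering; group sparsity; feature selection; sharp threshold; alternating direction method of multipliers

**Mathematics Subject Classification:** 90C26, 62H30, 62J07

## 1. Introduction

Fusion regularized clustering (FRC), also called convex clustering [1–3], gives each observation its own centroid and lets a penalty merge the centroids. For data $A\in\mathbb R^{n\times d}$ with rows $A_i$, it solves

$$\min_X\ F(X):=\frac12\|X-A\|_F^2+\alpha R(X),\qquad R(X):=\sum_{i<i'}\omega_{ii'}\|X_i-X_{i'}\|_2, \tag{1.1}$$

where $\alpha>0$. The weights $\omega_{ii'}\ge0$ are usually either uniform or equal to $\exp(-\phi\|A_i-A_{i'}\|_2^2)$ on a $k$-nearest-neighbor graph.

To remove noise features, Wang et al. [4] added a group lasso penalty on the columns $x_j$ of $X$, and Chen et al. [5] used a sparse group lasso. Xing, Kong, Wang, and Xiu [6] replaced both norms by non-convex ones. Their model, GSFRC, is

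$$\min_X\ F(X)+\gamma\sum_{j=1}^d\Big((1-\eta)\|\beta_jx_j\|_2^p+\eta\|x_j\|_q^q\Big), \tag{1.2}$$

with $\gamma>0$, $\eta\in[0,1]$, feature weights $\beta_j>0$, and $p,q\in[0,1)$. We also allow the exponent $1$, so that (1.2) contains the models of [4,5]. They solve (1.2) by the alternating direction method of multipliers (ADMM) and report that non-convexity improves feature selection.

The reason to select features jointly with clustering is that informative features agree with one another. This ability is isolated by data whose columns all have the same empirical distribution, as after rank normalization or under the permutation null used in [7]. *On such data, how few features can (1.2) select, and how much does non-convexity help?*

To our knowledge, this question has not been studied. The closest result is [4, Theorem 3], which gives conditions under which a noise feature is discarded with probability tending to one. It does not assert that the informative features are kept. Recovery guarantees and error bounds for weighted FRC [8,9] concern (1.1), and so do the impossibility results of Dunlap and Mourrat [10] and Nguyen and Mamitsuka [11]. Chakraborty and Xu [12] observed experimentally that noise features spoil the weights of sparse convex clustering, which motivated their biconvex model.

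The answer comes from a mismatch of scales. The fit gained from $s$ features grows like $s$, whereas their fusion cost grows like $\sqrt s$. Hence, when a few features are worth selecting, it is better to select many. We establish four results.

1) **A necessary condition for any graph.** Suppose that the columns are standardized, equally weighted, and, if $\eta>0$, equally distributed. A nonzero global minimizer then selects at least a fraction of all features determined by the sparsest cut of the graph and by the distribution of the entries (Theorem 3.2).

2) **The sharp non-convex constant.** For centered $\pm1$ columns, $\omega\equiv1$, and $\beta\equiv1$, every nonzero global minimizer selects at least $d/\theta_*$ features, where $\theta_*=1.8392\ldots$ is the tribonacci constant (Theorem 4.1). For all $p,q,\eta\in[0,1)$, this is the exact threshold for recovering $s$ noiseless informative features among randomly permuted ones (Corollary 4.3).

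3) **The sharp convex constant.** In the same setting, $\theta_*$ is replaced by $3/2$ when $p=q=1$. The bound $3/2$ also applies, for all $p,q$, to limits of the ADMM of [6] with penalty parameter $\tau\le1/2$ (Theorem 4.4 and Proposition 4.5). Non-convexity thus raises the number of removable noise features per selected feature from $0.5$ to $0.839\ldots$, and no further.

4) **Nearest-neighbor weights.** For two equal clusters, $s$ centered binary informative features, $m\gg s^2\log n$ random sign features, $\beta\equiv1$, and fixed $k$, exact recovery fails with high probability, simultaneously for all values of $\phi,\alpha,\gamma,\eta,p,q$ (Theorem 5.1).

These results concern global minimizers and the ADMM limits just mentioned. They say nothing about other local minimizers, and unequal feature weights enter only through Theorem 3.2. The experiments of [6] use adaptive feature weights and are not contradicted.

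Section 2 fixes notation and treats the problem for a single column. Section 3 derives the optimality condition used throughout. Section 4 proves the sharp thresholds, Section 5 treats nearest-neighbor weights, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations and terminology

We write $\|\cdot\|$ for the Euclidean norm, $a_j$ for the $j$-th column of $A$, and $[d]=\{1,\dots,d\}$, and we use the convention $0^0=0$. The *support* of $X$ is the set of its nonzero columns, that is, the selected features. The matrix $A_S$ is $A$ with the columns outside $S$ set to zero, and

$$\Delta(S)=\max_{i,i'}\|(A_S)_i-(A_S)_{i'}\|.$$

A column is *centered* if its entries sum to zero. If all columns of $A$ are centered and $X$ is supported in $S$, then

$$\langle A,X\rangle=\frac1n\sum_{i<i'}\langle (A_S)_i-(A_S)_{i'},X_i-X_{i'}\rangle\le\frac{\Delta(S)}n\sum_{i<i'}\|X_i-X_{i'}\|. \tag{2.1}$$

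The symbol $\mathbb E$ denotes the average over independent uniform indices $i,i'\in[n]$. For $\omega\equiv1$ we have $R(X)=\frac{n^2}2\mathbb E\|X_i-X_{i'}\|$.

Given $S_*\subset[d]$ and labels $\sigma\in\{\pm1\}^n$, we say that $X$ *recovers* $(S_*,\sigma)$ if its support is $S_*$ and $X_i=X_{i'}$ holds exactly when $\sigma_i=\sigma_{i'}$.

**Assumption 2.1.** Every column satisfies $\|a_j\|^2=n$, and one of the following holds.

1) $\eta=0$. In this case set $K=1$.

2) The vectors $|a_j|$ of absolute values are rearrangements of one another. In this case set
$$K=\max_{0<u\le\|a_1\|_\infty}\frac{\sqrt{n\,\#\{i:|A_{i1}|\ge u\}}}{\sum_{i:|A_{i1}|\ge u}|A_{i1}|}.$$

Every $\pm1$ matrix satisfies 2) with $K=1$.

### 2.2. Proximal problems for one column

Define

$$\psi(x;a,b,\kappa)=\frac12\|x\|^2-(1-\kappa)\langle a,x\rangle+\gamma\big((1-\eta)b^p\|x\|^p+\eta\|x\|_q^q\big),$$

and abbreviate $\psi_j^\kappa(x)=\psi(x;a_j,1,\kappa)$. Up to a constant, the objective of (1.2) is

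$$J(X)=\sum_{j=1}^d\psi(x_j;a_j,\beta_j,0)+\alpha R(X).$$

These functions are lower semicontinuous and coercive, so they attain their minima. Since $J(0)=0$, a nonzero global minimizer satisfies $\langle A,X\rangle\ge\frac12\|X\|_F^2>0$.

**Lemma 2.2.** *Let Assumption 2.1 hold, $b>0$, and $\kappa\in[0,1)$. The value $-v:=\min_x\psi(x;a_j,b,\kappa)\le0$ does not depend on $j$. Suppose that $\psi(x;a_j,b,\kappa)\le0$ for some $j$ and some $x\ne0$. Then there are $t>0$ and minimizers $y_l$ of $\psi(\cdot\,;a_l,b,\kappa)$, $l\in[d]$, with*

$$\|y_l\|=t,\qquad\langle a_l,y_l\rangle\ge t\sqrt n/K.$$

*If $A$ is a $\pm1$ matrix, one can take $y_l=ta_l/\sqrt n$.*

*Proof.* The first claim follows from rotation invariance in case 1) and from invariance under signed permutations in case 2). The hypothesis gives a nonzero minimizer $x$ for the column $a_j$. In case 1), take $y_l=\|x\|a_l/\sqrt n$.

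In case 2), write $\|y\|^p=(\|y\|^2)^{p/2}$ and replace the concave power by its tangent at $\|x\|^2$. This gives a majorant of $\psi$ that agrees with it at $x$, so every minimizer of the majorant minimizes $\psi$. Up to a constant, the majorant is

$$\sum_i\big(cy_i^2+\gamma\eta|y_i|^q-(1-\kappa)A_{ij}y_i\big),\qquad c\ge\tfrac12.$$

For $u\ge0$, let $f(u)$ be the largest minimizer of $cz^2+\gamma\eta z^q-(1-\kappa)uz$ over $z\ge0$. Then $f(0)=0$. Adding the optimality inequalities for two values of $u$ shows that $f$ is nondecreasing.

The vectors $y_l$ with entries $\operatorname{sgn}(A_{il})f(|A_{il}|)$ are minimizers and have a common norm $t\ge\|x\|>0$. Each $y_l$ is a nonnegative combination of the vectors $\operatorname{sgn}(a_l)\mathbf 1\{|a_l|\ge u\}$, $u>0$. The triangle inequality and the definition of $K$ give $\|y_l\|\le K\langle a_l,y_l\rangle/\sqrt n$. For $\pm1$ data, $y_l=f(1)a_l$. □

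## 3. Optimality conditions

The following necessary condition contains none of the parameters $\gamma,\eta,p,q$. It compares fit per unit of fusion cost, and it is the source of all our impossibility results.

**Lemma 3.1.** *Let Assumption 2.1 hold, and let $X\ne0$ be a global minimizer of (1.2) with support $S$. Suppose that $\langle A,X\rangle\le hR(X)$ with $h>0$. Let $T\subset[d]$ satisfy $|T|\ge|S|$ and $\max_{l\in T}\beta_l\le\min_{j\in S}\beta_j$. Then there is a matrix $Y$ with support $T$, whose nonzero columns have a common norm $t$ and satisfy $\langle a_l,y_l\rangle\ge t\sqrt n/K$, such that*

$$\langle A,Y\rangle\le hR(Y). \tag{3.1}$$

*Moreover, $\psi(y_l;a_l,\beta_l,\alpha/h)\le0$ for $l\in T$. For $\pm1$ data, $Y$ is a positive multiple of $A_T$.*

*Proof.* Put $\kappa=\alpha/h$ and $b=\min_{j\in S}\beta_j$. Since $\alpha R(X)\ge\kappa\langle A,X\rangle$,

$$0\ge J(X)\ge\sum_{j\in S}\psi(x_j;a_j,b,\kappa). \tag{3.2}$$

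Together with $\langle A,X\rangle>0$, this forces $\kappa<1$. Some term of the sum is nonpositive, so Lemma 2.2 applies. Let $Y$ have the columns $y_l$ of that lemma for $l\in T$ and zero columns elsewhere. As $\beta_l\le b$, we have $\psi(y_l;a_l,\beta_l,\kappa)\le-v$ on $T$. Hence

$$-|S|v\le J(X)\le J(Y)\le-|T|v-\kappa\langle A,Y\rangle+\alpha R(Y).$$

Since $v\ge0$ and $|T|\ge|S|$, we obtain $\kappa\langle A,Y\rangle\le\alpha R(Y)$, which is (3.1). □

Let $W=\sum_{i<i'}\omega_{ii'}>0$, and let $\Lambda$ be the largest eigenvalue of the weighted graph Laplacian. Define the sparsest cut $\nu$ and its normalization $\chi$ by

$$\nu=\min_{\emptyset\ne U\subsetneq[n]}\frac{\omega(U,U^c)}{|U|\,|U^c|},\qquad\chi=\frac{\nu\,n^{3/2}}{\sqrt{2W\Lambda}},$$

where $\omega(U,U^c)$ is the total weight across the cut. Uniform weights give $\chi\ge1$. An unweighted $k$-regular graph with Laplacian spectral gap $\lambda_2$ gives $\chi\ge\lambda_2/(\sqrt2k)$.

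**Theorem 3.2.** *Let $A$ have centered columns and satisfy Assumption 2.1. Let $X\neq0$ be a global minimizer of (1.2) with support $S$, and let $T=\{l:\beta_l\le\min_{j\in S}\beta_j\}$. If $|T|\ge|S|$, then*

$$K\Delta(S)\ge\chi\sqrt{2|T|}.$$

*In particular, if $\beta\equiv1$ and every column has range at most $\ell$, then*

$$|S|\ge\frac{2\chi^2}{K^2\ell^2}\,d. \tag{3.3}$$

*Proof.* We may assume $\nu>0$. We use the standard cut inequality (see [13])

$$R(X)\ge\nu\sum_{i<i'}\|X_i-X_{i'}\|.$$

For one column it follows by integrating the definition of $\nu$ over level sets. The general case follows by applying this to $Xg$ and averaging over a standard Gaussian vector $g$.

By (2.1), Lemma 3.1 applies with $h=\Delta(S)/(n\nu)$. The resulting matrix satisfies $\langle A,Y\rangle\ge|T|t\sqrt n/K$. By the Cauchy–Schwarz inequality,

$$R(Y)\le\sqrt{W\Lambda}\,\|Y\|_F=t\sqrt{W\Lambda|T|}.$$

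Substituting both bounds in (3.1) proves the first claim. For the second, $T=[d]$ and $\Delta(S)\le\ell\sqrt{|S|}$. □

For example, standardized ranks without ties have $\ell^2<12$. With $\eta=0$, $\omega\equiv1$, and $\beta\equiv1$, the model therefore selects no feature or more than $d/6$ features. More generally, for bounded $K$ and $\ell$, selecting $s\ll d$ equally weighted features requires $\chi=O(\sqrt{s/d})$: the graph must contain a very sparse cut before (1.2) is solved. Proposition 4.5 shows that the constant $2$ in (3.3) cannot be increased.

## 4. Sharp thresholds

In this section, $A\in\{\pm1\}^{n\times d}$ has centered columns and $\beta\equiv1$. The fusion weights are $\omega\equiv1$, except in Proposition 4.5. Let $\theta_*$ be the unique real root of $\theta^3=\theta^2+\theta+1$. For $\theta>1$, squaring shows that

$$\theta^2\le\theta+\sqrt{\theta^2-1}\iff\theta\le\theta_*, \tag{4.1}$$

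with equality on the left only at $\theta_*$.

### 4.1. Non-convex penalties

Theorem 3.2 gives $|S|\ge d/2$. Its proof bounds the fit of the selected features and the fusion cost of all features separately, but the two bounds cannot be tight together. The next proof quantifies this through the leading eigenvalue of the selected features.

**Theorem 4.1.** *For all $\alpha,\gamma>0$ and $\eta,p,q\in[0,1]$, every nonzero global minimizer of (1.2) selects at least $d/\theta_*$ features.*

*Proof.* Let $X$ be such a minimizer, with support $S$. Put $s=|S|$ and $\theta=d/s$; we may assume $\theta\ge3/2$. The vectors $u_i=(A_S)_i/\sqrt s$ have unit norm and mean zero. Let $\Sigma=\mathbb E\,u_iu_i^\top$, let $\lambda\in(0,1]$ be its largest eigenvalue, and write $z=\langle u_i,u_{i'}\rangle$.

*Step 1: the fit of the selected features.* We use an antisymmetric certificate, the device by which [10,14] characterize complete fusion. Our choice is

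$$Q_{ii'}=\tfrac1{10}\big((5+z)I+\Sigma\big)(u_i-u_{i'}).$$

Averaging over $i'$ gives $\frac1{10}(5u_i-\Sigma u_i+\Sigma u_i)=u_i/2$. Since $Q_{i'i}=-Q_{ii'}$, it follows that

$$\mathbb E\langle u_i,X_i\rangle=\mathbb E\langle Q_{ii'},X_i-X_{i'}\rangle.$$

Moreover, $\|Q_{ii'}\|\le\frac1{10}(5+z+\lambda)\sqrt{2-2z}$. The right side is decreasing in $z\in[-1,1]$, because $2-2z\le5+z+\lambda$ there. Thus $\|Q_{ii'}\|\le(4+\lambda)/5$, and

$$\langle A,X\rangle\le hR(X),\qquad h=\frac{2\sqrt s}n\cdot\frac{4+\lambda}5.$$

Lemma 3.1 with $T=[d]$ gives $nd\le hR(A)$. With $\zeta=\langle A_i,A_{i'}\rangle/d$, we have $\|A_i-A_{i'}\|=\sqrt{2d(1-\zeta)}$, so this inequality reads

$$\theta\le2\Big(\frac{4+\lambda}5\Big)^2\big(\mathbb E\sqrt{1-\zeta}\,\big)^2. \tag{4.2}$$

*Step 2: the fusion cost of all features.* We use the positivity of moments of inner products, as in Schoenberg's theory [15]. For every integer $r\ge1$,

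$$\mathbb E\zeta^r=d^{-r}\sum_{j_1,\dots,j_r\in[d]}\big(\mathbb EA_{ij_1}\cdots A_{ij_r}\big)^2\ge\theta^{-r}\,\mathbb Ez^r\ge0,$$

where the first inequality keeps only the indices in $S$. For even $r$, we have $\mathbb Ez^r\ge(\mathbb Ez^2)^{r/2}=\|\Sigma\|_F^r\ge\lambda^r$. Setting $x=\lambda/\theta$, we get $\mathbb E\zeta^r\ge\frac12(x^r+(-x)^r)$ for all $r\ge1$.

On $[-1,1]$ we have $\sqrt{1-\zeta}=1-\sum_{r\ge1}c_r\zeta^r$ with $c_r>0$ and $\sum_rc_r=1$. Therefore

$$\big(\mathbb E\sqrt{1-\zeta}\,\big)^2\le\Big(\frac{\sqrt{1-x}+\sqrt{1+x}}2\Big)^2=\frac{1+\sqrt{1-x^2}}2. \tag{4.3}$$

*Step 3: conclusion.* By (4.2) and (4.3),

$$\theta^2\le\Big(\frac{4+\lambda}5\Big)^2(\theta+w),\qquad w=\sqrt{\theta^2-\lambda^2}>1.$$

The logarithmic derivative of the right side with respect to $\lambda\in[0,1]$ is

$$\frac2{4+\lambda}-\frac\lambda{w(\theta+w)}\ge\frac25-\frac25=0.$$

We may thus replace $\lambda$ by $1$, and (4.1) gives $\theta\le\theta_*$. □

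To prove sharpness we use a *planted design*, similar to the design with irrelevant dimensions in [16]. The $s$ columns in $S_*$ equal a centered vector $\sigma\in\{\pm1\}^n$, and the other $m=d-s$ columns are noise. The *coherence* $\mu$ is the largest value of $|\langle a,a'\rangle|/n$ over pairs taken from the list consisting of $\sigma$ and the noise columns.

**Theorem 4.2.** *For every $\theta<\theta_*$ there is $\delta>0$ with the following property. Suppose that a planted design has $d\le\theta s$ and $1/s+\mu^2\le\delta$. Then for all $p,q,\eta\in[0,1)$ there are $\alpha,\gamma>0$ such that every global minimizer of (1.2) recovers $(S_*,\sigma)$.*

*Proof.* We may assume $\theta>9/8$ and $\delta\le1/4$.

*Step 1: $S_*$ has the least fusion cost per feature.* Let $M(S)=\mathbb E\|(A_S)_i-(A_S)_{i'}\|$, so that $M(S_*)=\sqrt s$. We claim that, for small $\delta$,

$$M(S)>|S|/\sqrt s\qquad\text{for all nonempty }S\ne S_*. \tag{4.4}$$

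Let $S$ contain $s'$ informative and $m'$ noise features. Let $b$ be the distance between rows $i$ and $i'$ in these noise features. Half of the pairs have equal labels and distance $b$. The other half have distance $\sqrt{4s'+b^2}$.

If $m'=0$, then $0<s'<s$ and $M(S)=\sqrt{s'}>s'/\sqrt s$.

Suppose $1\le m'\le s/8$. A noise column has mean at most $\mu\le1/2$ in absolute value on each cluster, so $\mathbb E[b^2\mid\sigma_i=\sigma_{i'}]\ge3m'/2$. Since $b\le2\sqrt{m'}$, we get $\mathbb E[b\mid\sigma_i=\sigma_{i'}]\ge\frac34\sqrt{m'}$. Hence

$$M(S)\ge\sqrt{s'}+\tfrac38\sqrt{m'}>(s'+m')/\sqrt s.$$

Suppose $s/8<m'\le(\theta-1)s$. Expanding the square gives $\mathbb E(b^2-2m')^2\le4(m'+\mu^2m'^2)$. For $c\ge0$,

$$\big|\sqrt{c+b^2}-\sqrt{c+2m'}\big|\le|b^2-2m'|/\sqrt{2m'}.$$

Replacing $b^2$ by $2m'$ therefore changes $M(S)$ by at most $\sqrt{2+2\mu^2m'}\le\sqrt{2\delta s}$. Consequently,

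$$M(S)-\frac{|S|}{\sqrt s}\ge\sqrt s\Big(\varphi\Big(\frac{s'}s,\frac{m'}s\Big)-\sqrt{2\delta}\Big),\qquad\varphi(x,y)=\frac{\sqrt{2y}+\sqrt{4x+2y}}2-x-y.$$

The function $\varphi$ is concave. For $y\in[1/8,\theta-1]$ we have $\varphi(0,y)=\sqrt{2y}-y>0$. Writing $y'=1+y$, we also have $\varphi(1,y)=(y'+\sqrt{y'^2-1})^{1/2}-y'>0$ by (4.1). Thus $\varphi$ has a positive minimum on $[0,1]\times[1/8,\theta-1]$, and (4.4) follows for small $\delta$.

By (4.4), we can fix $c\in(0,2\sqrt s/n)$ such that

$$cR(A_S)-n|S|<0\iff S=S_*. \tag{4.5}$$

*Step 2: the support.* For $t>0$ we have $\psi_j^\rho(ta_j)=nt\,(f_\gamma(t)-1+\rho)$, where

$$f_\gamma(t)=\frac t2+\gamma\big((1-\eta)n^{p/2-1}t^{p-1}+\eta t^{q-1}\big).$$

This function is strictly convex and tends to infinity at $0$ and at $\infty$. Its minimizer $t_\gamma$ is continuous in $\gamma$, and its minimum increases continuously from $0$ to $\infty$. Define $\rho=\rho_\gamma=1-f_\gamma(t_\gamma)$, and let $\gamma_0$ satisfy $\rho_{\gamma_0}=0$.

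For $0<\gamma\le\gamma_0$, Jensen's inequality applied to the concave power gives

$$\psi_j^\rho(x)\ge\frac1n\sum_i\psi_j^\rho(|x_i|a_j)\ge0.$$

Equality throughout requires that each $|x_i|$ be $0$ or $t_\gamma$ and that the signs of $x$ agree with those of $a_j$. Since $\eta<1$, Jensen's inequality is strict if both values occur. So $\psi_j^\rho$ vanishes exactly at $0$ and $t_\gamma a_j$.

For $\gamma<\gamma_0$, set $\alpha=c\rho$. Then

$$\frac{J(X)}\rho=\frac1\rho\sum_j\psi_j^\rho(x_j)+cR(X)-\langle A,X\rangle. \tag{4.6}$$

Global minimizers satisfy $\|X\|_F\le2\|A\|_F$. Consider a sequence of them, with $\gamma\uparrow\gamma_0$, converging to some $\bar X$. From $J(X)\le0$ we get $\sum_j\psi_j^\rho(x_j)\le\rho\langle A,X\rangle\to0$. Lower semicontinuity yields $\bar X=t_{\gamma_0}A_S$ for some $S$. Comparing with $t_\gamma A_{S_*}$ in (4.6) gives

$$cR(A_S)-n|S|\le cR(A_{S_*})-ns<0,$$

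so $S=S_*$ by (4.5).

Thus the informative columns are eventually nonzero, and the noise columns tend to zero. For $\gamma\ge\gamma_0/2$ and all sufficiently small $x\ne0$,

$$\psi_l^0(x)\ge\tfrac12\gamma_0(1-\eta)\|x\|^p-\sqrt n\|x\|>0.$$

Setting a column to zero does not increase $R$, so the noise columns are eventually zero. Hence, for $\gamma$ close enough to $\gamma_0$, every global minimizer has support $S_*$.

*Step 3: the clusters.* Let $X$ be such a minimizer and $\kappa=\alpha n/(2\sqrt s)<1$. By (2.1),

$$J(X)\ge\sum_{j\in S_*}\psi_j^\kappa(x_j)\ge-sv,$$

with $v$ as in Lemma 2.2. That lemma provides a multiple of $A_{S_*}$ at which both inequalities are equalities. Therefore $X$ attains equality in (2.1), which forces $X_i=X_{i'}$ whenever $\sigma_i=\sigma_{i'}$. The two centroids differ because $\langle A,X\rangle>0$. □

**Corollary 4.3.** *Let the noise columns of a planted design be independent uniform permutations of $\sigma$. Suppose $s\to\infty$, $d/s\to\theta$, and $\log d=o(n)$, and fix $p,q,\eta\in[0,1)$. The probability that, for some $\alpha,\gamma>0$, a global minimizer recovers $(S_*,\sigma)$ tends to $1$ if $\theta<\theta_*$. It is eventually $0$ if $\theta>\theta_*$.*

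*Proof.* Hoeffding's inequality for sampling without replacement [17] gives $\mathbb P(\mu>x)\le d^2e^{-nx^2/4}$. Apply Theorems 4.1 and 4.2. □

### 4.2. Convex penalties and the ADMM

Let $D$ be the edge difference matrix and write $\alpha R(X)=g(DX)$. Let $r_1$ and $r_2$ be the $l_{2,p}$ and $l_q$ terms of (1.2). Algorithm 1 of [6] splits the problem as $DX=E$, $X=V$, $X=\bar V$, with multipliers $P,G,\bar G$. Each iteration computes

$$E\in\operatorname{Prox}_{g/\tau}(DX+P/\tau),\qquad V\in\operatorname{Prox}_{r_1/\tau}(X+G/\tau),\qquad\bar V\in\operatorname{Prox}_{r_2/\tau}(X+\bar G/\tau).$$

It then minimizes the augmented Lagrangian in $X$ and adds $\tau$ times each residual to the corresponding multiplier. We call $X$ an *ADMM limit* if all variables and multipliers converge and $X$ is the limit of the centroid matrices. The grid for $\tau$ in [6] is $\{0.1,0.2,\dots,1.5\}$.

**Theorem 4.4.** *Let $X\ne0$ be either*

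1) *the minimizer of (1.2) with $p=q=1$, or*
2) *an ADMM limit with $\tau\le1/2$ and arbitrary $p,q\in[0,1]$.*

*Then $X$ is a global minimizer and selects at least $2d/3$ features.*

*Proof.* We first show that there is $Z\in\alpha\,\partial R(X)$, with columns $z_j$, such that

$$x_j\ \text{ minimizes }\ \psi_j^0(\cdot)+\langle z_j,\cdot\rangle\quad\text{for every }j. \tag{4.7}$$

In case 1), this is the convex optimality condition.

In case 2), the residuals vanish in the limit. The updates then give $Z:=D^\top P\in\alpha\,\partial R(X)$ and $X-A+Z+G+\bar G=0$. Passing to the limit in the definition of the proximal step, using lower semicontinuity, yields

$$r_1(Y)\ge r_1(X)+\langle G,Y-X\rangle-\frac\tau2\|Y-X\|_F^2\qquad\text{for all }Y.$$

The same holds for $r_2$ and $\bar G$. Hence $\frac12\|Y-A\|_F^2+r_1(Y)+r_2(Y)+\langle Z,Y\rangle$ exceeds its value at $X$ by at least $(\frac12-\tau)\|Y-X\|_F^2\ge0$. This proves (4.7).

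Adding the subgradient inequality for $\alpha R$ to (4.7) shows that $X$ is a global minimizer. Let $S$ be its support, $s=|S|$, and $m=d-s$. Let $N$ be the size of a largest cluster of $X$, and let $\bar x$ be its centroid. Then

$$\langle A,X\rangle=\sum_i\langle(A_S)_i,X_i-\bar x\rangle\le\sqrt s\sum_i\|X_i-\bar x\|\le\frac{\sqrt s}NR(X).$$

Apply Lemma 3.1 with $h=\sqrt s/N$ and $T=[d]$. For $\kappa=\alpha/h$, it gives $t>0$ with $\psi_l^\kappa(ta_l)\le0$ for all $l$. For $l\notin S$, (4.7) implies

$$0\le\psi_l^0(ta_l)+t\langle z_l,a_l\rangle\le t\big(\langle z_l,a_l\rangle-\kappa n\big).$$

Summing over $l\notin S$, we obtain

$$\kappa nm\le\langle Z,A_{S^c}\rangle\le\alpha R'(X;A_{S^c}),$$

where $R'$ is the directional derivative.

The matrices $X$ and $A_{S^c}$ have disjoint supports, so only pairs within a cluster of $X$ contribute to $R'$. The rows of $A_{S^c}$ have norm $\sqrt m$, so their mean squared distance within any cluster is at most $2m$. Summing over the clusters $C$,

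$$R'(X;A_{S^c})\le\sum_C\frac{|C|^2}2\sqrt{2m}\le\frac{Nn}2\sqrt{2m}.$$

It follows that $m\le\sqrt{sm/2}$, that is, $m\le s/2$. □

In particular, take an instance of Theorem 4.2 with $d>3s/2$, together with the parameters given there. On this instance, the ADMM with $\tau\le1/2$ does not converge from any initial point.

**Proposition 4.5.** *Let $m+1$ be a power of two and $n=2(m+1)$. Consider the planted design whose noise block, in each cluster, is a Sylvester–Hadamard matrix of order $m+1$ with the constant column removed. Use weight $1$ within clusters and weight $\varepsilon\in(0,1]$ between them. Let $p=q=1$ and $\eta\in[0,1]$. If $s>2\varepsilon^2(m+1)$, then for suitable $\alpha,\gamma>0$ the minimizer recovers $(S_*,\sigma)$.*

*Proof.* Fix $\rho\in(0,1)$, and choose $\gamma$ with $\gamma((1-\eta)/\sqrt n+\eta)=1-\rho$. Then $\psi_j^0(x)\ge\frac12\|x\|^2-\rho\langle a_j,x\rangle$, with equality for nonnegative multiples of $a_j$.

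Within a cluster, the noise columns are centered and the noise rows have mutual distance $\sqrt n$. Applying (2.1) in each cluster bounds the within-cluster part of $R(X)$ from below by $\frac{\sqrt n}2\langle A_{S_*^c},X\rangle$. The between-cluster part is at least $\varepsilon n^2/4$ times the distance between the two cluster means of $X$. Hence it is at least $\frac{\varepsilon n}{2\sqrt s}\langle A_{S_*},X\rangle$.

Take $\alpha=2\rho/\sqrt n$ and $\kappa=\rho\varepsilon\sqrt{n/s}<\rho$. Then

$$J(X)\ge\frac12\|X\|_F^2-(\rho-\kappa)\langle A_{S_*},X\rangle.$$

The right side has the unique minimizer $(\rho-\kappa)A_{S_*}$, and equality holds there. □

Choose the least admissible $s$ and let $m\to\infty$. Then $s/d\to2\varepsilon^2/(1+2\varepsilon^2)$. For $\varepsilon=1$, this shows that $2/3$ is sharp in case 1) of Theorem 4.4.

For general $\varepsilon$, we have $\nu=\varepsilon$, $\Lambda=n(1+\varepsilon)/2$, and $W\le n^2(1+\varepsilon)/4$. Thus (3.3) gives $s/d\ge2\varepsilon^2/(1+\varepsilon)^2$. The ratio of the two expressions tends to $1$ as $\varepsilon\to0$, so the constant in (3.3) is optimal.

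### 4.3. Comparison with a cardinality constraint

The obstruction disappears on planted designs when the sparsity penalty is replaced by a constraint.

**Proposition 4.6.** *Consider a planted design with $s\ge2$, $\mu<1$, and any number of noise features. Let $\kappa=\alpha n/(2\sqrt s)\in(0,1)$. The unique minimizer of $F$ over matrices with at most $s$ nonzero columns is $(1-\kappa)A_{S_*}$.*

*Proof.* Let $X$ have support $S$ with $|S|\le s$. By (2.1),

$$F(X)-F(0)\ge\frac12\|X\|_F^2-(1-\kappa)\langle A_S,X\rangle\ge-\frac{sn}2(1-\kappa)^2,$$

and $(1-\kappa)A_{S_*}$ attains this bound. Equality requires $|S|=s$ and $X=(1-\kappa)A_S$, and that all distances between rows of $A_S$ be $0$ or $2\sqrt s$. The columns in $S$ then agree up to sign, so $S=S_*$. □

## 5. Nearest-neighbor weights

Data-dependent weights can create the sparse cut that Theorem 3.2 requires. We now show that they do not permit exact recovery once the noise is strong enough.

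Call weights *$k$-admissible* if they satisfy three conditions:

- The graph has at most $kn$ edges.
- It contains every pair of observations that are each other's unique nearest neighbor.
- On its edges, the weight is a positive nonincreasing function of $\|A_i-A_{i'}\|$.

The weights of [6] are $k$-admissible for every $\phi\ge0$ and every rule for breaking ties.

**Theorem 5.1.** *Let $\sigma\in\{\pm1\}^n$ be centered. Let the $s\ge1$ columns in $S_*$ be arbitrary deterministic centered $\pm1$ vectors, and let the other $m$ columns have independent uniform $\pm1$ entries. Let $\beta\equiv1$, and suppose that, as $n\to\infty$,*

$$s^2\log n=o(m),\qquad k^2s=o(m).$$

*Then, with probability tending to one, there are no $k$-admissible weights, $\alpha,\gamma>0$, and $\eta,p,q\in[0,1]$ for which a global minimizer of (1.2) recovers $(S_*,\sigma)$.*

*Proof.* Let $H_{ii'}$ be the Hamming distance between two rows of $A$, and let $B_{ii'}$ be the Hamming distance in the noise features. Then $B_{ii'}\le H_{ii'}\le B_{ii'}+s$. The variables $B_{ii'}$ are pairwise independent with law $\mathrm{Bin}(m,1/2)$. Let $\Phi$ be their distribution function and $f$ their mass function. A pair is *crossing* if its labels differ.

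*Step 1: a shift by $s$ hardly changes the tail.* Put $y_0=m/2-2\sqrt{m\log n}$. Hoeffding's inequality [17] gives $\mathbb P(B_{ii'}<y_0)\le n^{-8}$. For $y_0-s\le y\le m$,

$$\frac{f(y-1)}{f(y)}=\frac y{m-y+1}\ge1-O\big(\sqrt{\log n/m}\big).$$

Since $s\sqrt{\log n/m}\to0$, we get $f(y-s)\ge(1-o(1))f(y)$ uniformly for $y_0\le y\le m$. Summing over $y$ shows that, for large $n$ and all integers $x$,

$$\Phi(x)\ge n^{-2}\ \Longrightarrow\ \Phi(x-s)\ge\Phi(x)/2. \tag{5.1}$$

*Step 2: there are many crossing edges at every scale.* Fix an integer $L\ge2$. Let $b_j=2^jL$ for $0\le j\le j_*$, where $j_*$ is the largest index with $b_{j_*}\le n/L$. Let $x_j$ be the least integer with $\Phi(x_j)\ge b_j/n^2$. By (5.1) and minimality,

$$\Phi(x_j)\le2b_j/n^2,\qquad\Phi(x_j-s)\ge b_j/(2n^2).$$

Define three counts:

- $N_j$ is the number of pairs with $B_{ii'}\le x_j$. Its mean is at most $b_j$.
- $C_j$ is the number of crossing pairs with $B_{ii'}\le x_j-s$. Its mean is at least $b_j/8$.
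- $V_j$ is the number of ways to choose two pairs counted by $N_j$ that share an observation. Its mean is at most $2b_j^2/n$.

By pairwise independence, the variances of $N_j$ and $C_j$ are at most their means. Chebyshev's and Markov's inequalities show that

$$N_j\le2b_j,\qquad C_j\ge b_j/16,\qquad V_j\le b_j/64\qquad(0\le j\le j_*) \tag{5.2}$$

holds except with probability at most $\sum_j(33/b_j+128b_j/n)\le322/L$.

Assume (5.2) and take any $k$-admissible weights. At least $C_j-2V_j\ge b_j/32$ of the pairs counted by $C_j$ share no observation with another pair counted by $N_j$. Such a pair has $H\le x_j$, while every other pair meeting it has $H>x_j$. It consists of mutual unique nearest neighbors and is therefore an edge.

Let $e(x)$ be the number of edges with $H\le x$, and let $c(x)$ be the number of crossing ones among them. If $x_j\le x<x_{j+1}$, then $e(x)\le N_{j+1}\le4b_j\le128\,c(x)$. If $x\ge x_{j_*}$, then $e(x)\le kn$ and $c(x)\ge n/(64L)$. Hence

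$$e(x)\le64kL\,c(x)\qquad\text{for all }x\ge x_0.$$

Let $W_\times>0$ be the total weight of the crossing edges, and let $W'$ be the total weight of the edges with $H>x_0$. Each nonempty set of edges $\{\omega>u\}$ has the form $\{H\le x\}$. Integrating over $u\ge0$ gives

$$W'\le64kL\,W_\times. \tag{5.3}$$

*Step 3: many noise features cost nothing on the remaining edges.* At most $N_0\le2L$ pairs have $H\le x_0$. Let $T$ be the set of noise features that take equal values on both members of each such pair.

For a fixed collection of at most $2L$ pairs, each noise feature has this property with probability at least $4^{-L}$, independently of the others. A Chernoff bound and a union bound over at most $n^{4L}$ collections show that

$$|T|\ge4^{-L}m/2, \tag{5.4}$$

except on an additional event of probability at most $n^{4L}\exp(-4^{-L}m/8)=o(1)$. In particular, $|T|\ge s$ for large $n$. By construction, $R(A_T)\le2\sqrt{|T|}\,W'$.

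*Step 4: conclusion.* Suppose that a global minimizer $X$ recovers $(S_*,\sigma)$, with centroids $\xi_+$ and $\xi_-$. Then $R(X)=W_\times\|\xi_+-\xi_-\|$. The columns in $S_*$ are centered, so

$$\langle A,X\rangle\le\frac n2\|\xi_+-\xi_-\|_1\le\frac{n\sqrt s}2\|\xi_+-\xi_-\|.$$

Lemma 3.1, which does not require centered columns, applies with $h=n\sqrt s/(2W_\times)$. Together with (5.3), it gives

$$n|T|\le hR(A_T)\le64kL\,n\sqrt{s|T|}.$$

Thus $|T|\le(64kL)^2s$, which contradicts (5.4) for large $n$.

The events (5.2) and (5.4) do not depend on the weights or the parameters. The probability of recovery therefore has upper limit at most $322/L$, and $L$ is arbitrary. □

**Remark 5.2.** Suppose that the informative columns equal $\sigma$, that $k<n/2$, and that $m<s^2/(8\log n)$. With probability at least $1-n^{-2}$, Hoeffding's inequality gives $|B_{ii'}-m/2|\le\sqrt{2m\log n}$ for all pairs. The $k$-nearest-neighbor graph then has no crossing edge at all. For fixed $k$, the amount of noise at which Theorem 5.1 rules out recovery is thus within a factor of order $\log^2n$ of an amount at which the graph already separates the two clusters.

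## 6. Conclusions

We determined how few features GSFRC can select on balanced binary data with uniform fusion and feature weights. The sharp fraction is $2/3$ for the convex model. It is $1/\theta_*\approx0.5437$ for all $p,q\in[0,1)$ when the inter-group term is present. The gain from non-convexity is therefore real but bounded, and it is lost by the ADMM with $\tau\le1/2$. On other graphs, selecting a small fraction of bounded, equally distributed, equally weighted features requires a sparse cut, provided the constant $K$ stays bounded. In the random model of Section 5, nearest-neighbor weights do not permit exact recovery when $m\gg s^2\log n$.

In these settings, successful selection of a few features must come from outside the global minimization of (1.2). Possible sources are adaptive reweighting as in [6,12,18], the initialization of a local method, or a cardinality constraint. We have not analyzed the first two. The sharp constant for real-valued data and the logarithmic gap in Remark 5.2 also remain open.
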